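# Short Flips Are Necessary and Optimal for Learning Truncated Boolean Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Chauhan and Panageas learn a Boolean product distribution truncated to a set $S\subseteq\{0,1\}^n$ by flipping a few coordinates of each sample, assuming that enough such flips stay in $S$. We ask whether these flips are necessary, and whether another efficient method can do better. The answer has a sharp threshold at width $\log n$.

Let $M$ be the sample complexity of $S$ over natural parameters $\|z\|_\infty\le c\log n$ when computation is unlimited. For $c>1$, every set with $M=\mathrm{poly}(n)$ has feasible flips of constant length that span $\mathbb R^n$ at each of its points. Moreover, logistic regression on random flips learns every set to constant accuracy from $O_c(n^2M^{c/(c-1)})$ samples, with one membership query per sample. Polynomial sample complexity therefore implies polynomial running time, with no assumption on mass or connectivity.

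We prove that the exponent $c/(c-1)$ is optimal among all algorithms making $2^{o(n)}$ queries. For such algorithms, the worst-case sample complexity of sets with $M=\mathrm{poly}(n)$ becomes $n^{\Theta(\log n/\log\log n)}$ at $c=1$ and $\exp(\widetilde\Theta(n^{1-c}))$ for $c<1$. The same estimator attains all three rates.

## 1 Introduction

A sample is *truncated* when it is recorded only if it falls in a set $S$. Correcting the resulting bias is a classical statistical problem, whose high-dimensional algorithmic theory began with the work of Daskalakis, Gouleakis, Tzamos and Zampetakis on Gaussians [DGTZ18]. In their model the learner receives truncated samples and may ask whether points of its choice belong to $S$.

Fotakis, Kalavasis and Tzamos [FKT22] brought this model to Boolean product distributions and gave two methods. The first maximizes the likelihood by rejection sampling, and needs $S$ to have substantial mass. The second compares a sample with its neighbors, and needs *fatness*: each single-coordinate flip must often stay in $S$. Chauhan and Panageas [CP26] extended the second method to flips of $k$ coordinates, measured by their *conditional influence*. Their guarantee does not depend on the mass of $S$, and for constant $k$ it remains polynomial when the width $R\ge\|z\|_\infty$ is logarithmic in $n$.

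All of these conditions are sufficient conditions. They leave open the possibility of sets that are easy to learn statistically but have no useful short flips. They also leave open whether a better use of the oracle could extract much more from each sample. We ask:

> *Must a learnable truncation set have short feasible flips, and can any efficient algorithm do better than to use them?*

### 1.1 Our Results

We compare algorithms with an estimator that knows $S$, has unlimited time, and is told only that $\|z\|_\infty\le R$. Write $M(S,R)/\epsilon^2$ for the number of samples this estimator needs to reach Euclidean error $\epsilon$ (Definition 2.1). Our first result is a converse to the influence condition of [CP26].

**Informal Theorem 1 (Short flips are necessary).** *Fix $c>1$ and let $R=c\log n$. If $M(S,R)=\mathrm{poly}(n)$, then the flips of constant length that are feasible with probability at least $1/\mathrm{poly}(n)$ span $\mathbb R^n$ with polynomial conditioning.*

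The flips do not have to be enumerated. Our *flip estimator* flips each coordinate of each sample with probability $1/(n+1)$, queries the result, and runs one logistic regression.

**Informal Theorem 2 (One estimator for every set).** *Fix $c>1$ and let $R=c\log n$. For every $S$, the flip estimator reaches error $\epsilon$ from*

$$N=O_c\!\left(\frac{n^2\,M(S,R)^{c/(c-1)}}{\epsilon^2}\right)$$

*samples, in time polynomial in $n$ and $N$.*

The exponent comes from Hölder's inequality, so one might expect it to be loose. Our main technical result is that it is exact.

**Informal Theorem 3 (Flips are optimal).** *No algorithm making at most $e^{n/10^4}$ membership queries can lower the exponent $c/(c-1)$, even at the cost of an arbitrary polynomial factor in $n$. For $c\le1$, such algorithms need superpolynomially many samples on sets with $M(S,R)=\mathrm{poly}(n)$.*

The table gives the worst-case sample bounds at constant accuracy and width $c\log n$, over sets with $M(S,R)\le M$. Here $M$ is a sufficiently large fixed power of $n$.

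| Width | Flip length forced | Flip estimator | Any algorithm with $2^{o(n)}$ queries |
|---|---|---|---|
| $c>1$ | $O(1)$ | $O_c(n^2M^{c/(c-1)})$ | $M^{c/(c-1)}/n^{O_c(1)}$ |
| $c=1$ | $O(\log n/\log\log n)$ | $n^{O(\log n/\log\log n)}$ | $n^{\Omega(\log n/\log\log n)}$ |
| $0<c<1$ | $O(n^{1-c})$ | $\exp(O(n^{1-c}\log n))$ | $\exp(\Omega(n^{1-c}/\log n))$ |

We also determine, for every identifiable set, the exact exponential rate at which its sample complexity grows with the width (Corollary 4.3).

### 1.2 Related Work

The closest work is [CP26]. It proves an upper bound with a factor $e^{2kR}$ under assumptions on flips of length at most $k$, and a lower bound with a factor $e^{kR/2}$ for one block construction. That lower bound is information-theoretic and does not separate efficient from inefficient estimators. Karatapanis, Kontonis and Tzamos [KKT25] make the likelihood approach polynomial in the inverse survival mass for a class of exponential families. At logarithmic width, however, even the set $\{x:\sum_ix_i\le n/2\}$ can have exponentially small mass.

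The flip estimator is an instance of the conditional noise-contrastive estimation of Ceylan and Gutmann [CG18], and its finite-sample analysis follows the self-concordance method of Bach [Bac10]. What is new is the comparison with the minimax sample complexity on every set. Earlier comparisons between local estimators and maximum likelihood assume isoperimetry or approximate tensorization [KHR23], or treat a specific continuous family [PRS+23]. Our sets may be disconnected under short flips. The principle that good behavior under external fields restricts the geometry of the support has a precedent in the edge-length bounds for sector-stable polynomials [AASV21].

Known computational lower bounds concern learners that are given only mean parameters [BGS14], or that do not know the truncation set [DKPZ24]. Hiding a change of parameter inside a random truncation set is an idea of [DGTZ18, FKT22], who use it against learners without an oracle. We use the same idea. Our additional difficulty is to keep the set statistically easy at *every* parameter of width $R$.

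## 2 Preliminaries

### 2.1 Notation

Logarithms are natural, $n\ge2$, and $C$ denotes a sufficiently large universal constant. We write $|x|$ for Hamming weight, $d(x,x')$ for Hamming distance, and $x^{\oplus J}$ for $x$ with the coordinates in $J$ flipped. The sigmoid is $\sigma(t)=1/(1+e^{-t})$.

A *signed flip* is a nonzero vector $s\in\{0,\pm1\}^n$. Its *length* $|s|$ is the size of its support, and it is *feasible at* $x$ if $x+s\in S$.

### 2.2 Truncated Product Distributions

For nonempty $S\subseteq\{0,1\}^n$ and $z\in\mathbb R^n$, the truncated product distribution is

$$\mu_{z\mid S}(x)=\frac{e^{\langle z,x\rangle}\mathbf 1\{x\in S\}}{\sum_{x'\in S}e^{\langle z,x'\rangle}}.$$

The conditional influence of a coordinate set $J$ is $\Pr_{x\sim\mu_{z\mid S}}[x^{\oplus J}\notin S]$ [CP26]. A signed flip that is feasible with probability $\gamma$ therefore has a support of conditional influence at most $1-\gamma$.

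The Fisher information is the covariance matrix $\Sigma_z$ of $\mu_{z\mid S}$. Since $\mu_{z+\Delta\mid S}\ge e^{-\|\Delta\|_1}\mu_{z\mid S}$ pointwise,

$$\Sigma_{z+\Delta}\succeq e^{-\|\Delta\|_1}\Sigma_z.\tag{1}$$

### 2.3 Sample Complexity at a Given Width

**Definition 2.1.** For $R>0$, let $M(S,R)\in[0,\infty]$ be the infimum of the numbers $M$ with the following property. For every $\epsilon\in(0,1)$, some estimator, which may depend on $S$, uses $\lceil M/\epsilon^2\rceil$ samples and satisfies $\Pr[\|\hat z-z\|_2\le\epsilon]\ge3/4$ for all $z\in[-R,R]^n$.

**Proposition 2.2.** *Let $\lambda(S,R)=\min_{\|z\|_\infty\le R}\lambda_{\min}(\Sigma_z)$. Then*

$$\frac1{16\,\lambda(S,R)}\le M(S,R)\le\frac{Cn^2}{\lambda(S,R)}.$$

*Moreover, if $R\ge1$ and $\mathrm{poly}(n,1/\epsilon)$ samples suffice for the task in Definition 2.1, then $M(S,R)\le\mathrm{poly}(n)$.*

The proof is standard and appears in Appendix A.

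## 3 Learnable Sets Have Short Flips

For $x\in S$ and $t\ge0$, define the *flip matrix*

$$G_x(t)=\sum_{x'\in S}e^{-t\,d(x,x')}(x'-x)(x'-x)^\top.$$

It collects the feasible flips at $x$, discounted by their length. When $M=M(S,R)$ is finite, let $k_*$ be the least positive integer $k$ such that

$$\left(\frac{k\,e^R}{11n}\right)^k\ge32M.\tag{2}$$

For $M=\mathrm{poly}(n)$ and $R=c\log n$, solving (2) gives the flip lengths in the table.

**Theorem 3.1 (Necessity of Short Flips).** *Suppose $M=M(S,R)<\infty$.*

1. *Every $x\in S$ satisfies $G_x(R)\succeq I/(16M)$. The terms with $d(x,x')\le k_*$ alone sum to at least $I/(32M)$.*
2. *Suppose also that $R\ge\log n$, and fix any $z$. Let $\mathcal F$ consist of the signed flips of length at most $k_*$ that are feasible with probability at least $1/(1000M)$ under $\mu_{z\mid S}$. Then $\sum_{s\in\mathcal F}ss^\top\succeq I/(64M)$.*

*Proof.* Given $x\in S$, consider the corner parameter $\zeta=R(2x-\mathbf 1)$. Then $\mu_{\zeta\mid S}(x')\le e^{-R\,d(x,x')}$. A covariance matrix is dominated by the second moment about any point, so Proposition 2.2 gives

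$$\frac{I}{16M}\preceq\Sigma_\zeta\preceq G_x(R).$$

The same proposition gives $M\ge1/4$, so the base in (2) exceeds $1$ at $k=k_*$. The terms of length greater than $k_*$ therefore have total norm at most

$$\sum_{d>k_*}d\binom nd e^{-Rd}\le\sum_{d>k_*}2^{-d}\left(\frac{11n}{d\,e^R}\right)^d\le\frac1{32M}.$$

This proves the first claim. Averaging it over $x\sim\mu_{z\mid S}$ yields

$$\sum_{|s|\le k_*}e^{-R|s|}\Pr[x+s\in S]\;ss^\top\succeq\frac I{32M}.$$

When $R\ge\log n$, the flips outside $\mathcal F$ contribute norm at most

$$\frac1{1000M}\sum_{d\ge1}\frac{d\,2^d}{d!}=\frac{2e^2}{1000M}\le\frac1{64M}.$$

Each remaining coefficient is at most $1$, which proves the second claim. ∎

*Remark.* If $S$ has minimum distance greater than $k\ge1$, then $k_*>k$, and so $M(S,R)\ge\frac1{32}(ke^R/(11n))^k$. This is a width–distance lower bound for every set. The theorem uses learnability over the whole parameter box. Large Fisher information at a single parameter does not force short flips.

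## 4 Estimation from Random Flips

Given samples $x^{(1)},\dots,x^{(N)}$, the flip estimator proceeds as follows.

1. Obtain $\tilde x^{(j)}$ from $x^{(j)}$ by flipping each coordinate independently with probability $1/(n+1)$.
2. Query whether $\tilde x^{(j)}\in S$.
3. Return a point $\hat z\in[-R,R]^n$ that minimizes, to additive accuracy $1/N$,

$$\mathcal L(\zeta)=\frac1N\sum_{j:\ \tilde x^{(j)}\in S}\log\left(1+e^{\langle\zeta,\ \tilde x^{(j)}-x^{(j)}\rangle}\right).$$

The objective is convex, so the running time is polynomial in $n$, $N$ and $R$.

**Theorem 4.1 (Learning Every Set).** *Let $\|z\|_\infty\le R$ and $\epsilon\in(0,1)$, and suppose that*

$$\mathbb E_{x\sim\mu_{z\mid S}}\,G_x(R+\log n)\succeq I/B.\tag{3}$$

*If $N\ge Cn^2B/\epsilon^2$, the flip estimator satisfies $\|\hat z-z\|_2\le\epsilon$ with probability at least $3/4$.*

*If $M=M(S,R)<\infty$, then (3) holds for every $z$ with each of the following values:*

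- *$B=16\,M(S,R+\log n)$;*
- *$B=32\,n^{k_*}M$;*
- *$B=(44M)^{R/(R-\log n)}$, provided $R>\log n$.*

*Remark.* The first value says that, up to a factor $O(n^2)$, the flip estimator at width $R$ is as good as the best estimator at width $R+\log n$. The other two values give the upper bounds in the table.

**Corollary 4.2 (Characterization of Learnability).** *Fix $c>1$ and let $R=c\log n$. For a sequence of sets $S_n\subseteq\{0,1\}^n$, the following are equivalent.*

1. *Some estimator learns every $z\in[-R,R]^n$ from $\mathrm{poly}(n,1/\epsilon)$ samples.*
2. *There are $k=O(1)$ and $\gamma\ge1/\mathrm{poly}(n)$ such that, for every $z\in[-R,R]^n$, the signed flips of length at most $k$ that are feasible with probability at least $\gamma$ satisfy $\sum ss^\top\succeq\gamma I$.*
3. *The flip estimator learns every $z\in[-R,R]^n$ in time $\mathrm{poly}(n,1/\epsilon)$.*

The second condition is that of [CP26] with two relaxations: flips need not be minimal, and a support may be used with several sign patterns.

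**Corollary 4.3 (Exact Dependence on the Width).** *Suppose that $S$ affinely spans $\mathbb R^n$. Let $k(S)$ be the least $k$ such that, at every $x\in S$, the feasible flips of length at most $k$ span $\mathbb R^n$. Then*

$$M(S,R)=\Theta\big(e^{k(S)R}\big),$$

*with constants that depend on $S$ but not on $R$.*

### 4.1 Proof Sketch

The noise in step 1 is symmetric. Given an unordered pair of points of $S$, deciding which one was the sample is therefore a correctly specified logistic problem. A flip of length $d$ is proposed with probability about $n^{-d}$, and its logistic curvature is at least $e^{-Rd}/4$. The information collected at $x$ is thus at least a constant multiple of $G_x(R+\log n)$.

Theorem 3.1 controls $G_x(R)$ instead. To pass from one to the other, observe that $t\mapsto v^\top G_x(t)v$ is log-convex, and that for unit $v$ it is at most $e$ at $t=\log n$, whatever $S$ is. When $R>\log n$, these two values give a lower bound at $R+\log n$. Appendix B contains the details.

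## 5 Lower Bound for Algorithms with Subexponentially Many Queries

Throughout this section and Appendix C, let $P=(n+1)e^R$.

**Theorem 5.1 (Oracle Lower Bound).** *Let $n$ be a sufficiently large multiple of $6$, let $R\ge6$, and let $k$ be an integer with $kR\ge4\log P$ and $kR^2\le n/10^4$. Let $\mathcal S$ be the class of sets satisfying*

$$M(S,R)\le P^{16}\max\left\{1,\ \frac{243\,kR^2e^R}{n}\right\}^k.\tag{4}$$

*Suppose an algorithm makes at most $e^{n/10^4}$ membership queries and, for all $S\in\mathcal S$ and $z\in[-R,R]^n$, achieves $\|\hat z-z\|_\infty\le1/4$ with probability at least $3/4$. Then it uses more than*

$$P^{-4}\left(e^R/5\right)^k$$

*samples.*

The algorithm may be adaptive and randomized, and its running time is unrestricted. For $R=c\log n$ with $c$ fixed and $n$ large, three choices of $k$ give the last column of the table.

- **$c>1$.** Take any constant $k\ge9$. Then (4) gives $M\le n^{(c-1)k+17(c+1)}$, while $n^{ck-5(c+1)}$ samples are required. Taking $k$ large rules out a bound $\mathrm{poly}(n)\,M^a$ for every $a<c/(c-1)$.
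- **$c=1$.** Take $k=\lfloor\log n/\log\log n\rfloor$. Then $M\le n^{35+o(1)}$, while $n^{(1-o(1))k}$ samples are required.
- **$0<c<1$.** Take $k=\lfloor n^{1-c}/(243R^2)\rfloor$. Then $M\le P^{16}$, while $\exp(\Omega(n^{1-c}/\log n))$ samples are required.

In particular, Corollary 4.2 fails for every $c\in(0,1]$.

### 5.1 Construction of the Hard Set

Let $m=n/3$ and write $x=(u,w,y)$ with $u,w,y\in\{0,1\}^m$. Set

$$h=\frac m2,\qquad K=\lceil kR\rceil,\qquad \ell_1=\lceil(R-3)(K+1)\rceil,\qquad \ell_2=\left\lfloor\frac m{2000}\right\rfloor,\qquad\beta_i=e^{-\ell_i}.$$

The hypotheses of the theorem give

$$k+1\le K+1\le\ell_1\le kR^2\le\ell_2,\qquad\ell_1\ge3kR\ge12\log P.\tag{5}$$

Fix a hidden bit $b\in\{0,1\}$. Draw $U\subseteq\{0,1\}^m$ by including each $u$ with probability $\beta_1$. Draw $W\subseteq\{0,1\}^m$ by including each $w$ with probability $\beta_2e^{-bw_1}$. All these choices are independent. Write $A^+$ for the set of points within distance $1$ of $A$. The truncation set is $S=S_0\cup S_1\cup S_2$, where

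$$\begin{aligned}
S_0&=\{x:\ |x|\ge h,\ u\in U,\ w\in W\},\\
S_1&=\{x:\ |x|\ge h+k,\ u\in U^+,\ w\in W^+\},\\
S_2&=\{x:\ |x|\ge h+K,\ w\in W^+\}.
\end{aligned}$$

The hard parameter $z^{(b)}$ equals $-R+b$ on the coordinate $w_1$ and $-R$ elsewhere.

### 5.2 Proof Sketch

The proof rests on two lemmas. In both, $o(1)$ is uniform in $R$ and $k$.

**Lemma 5.2 (The set is statistically easy).** *For each $b$, the set $S$ satisfies (4) with probability $1-o(1)$.*

**Lemma 5.3 (The bit is hidden).** *Run an algorithm on $\mu_{z^{(b)}\mid S}$ with at most $e^{n/10^4}$ queries and at most $P^{-4}(e^R/5)^k$ samples. Averaged over $S$, its output distributions for $b=0$ and $b=1$ are at total variation distance $o(1)$.*

These lemmas imply Theorem 5.1. A successful algorithm within both budgets would come within $1/4$ of $z^{(b)}$ with probability at least $3/4-o(1)$ under each $b$. The two target regions are disjoint, which contradicts Lemma 5.3.

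For Lemma 5.3, the parameter $z^{(b)}$ pushes the distribution down to the slice $|x|=h$. Nearby slices have comparable sizes, so rising by $k$ levels costs a factor of about $e^{-kR}$. All samples therefore lie in $S_0$. There, the bias in $W$ cancels the change of parameter, and $W$ is too sparse for the algorithm to find new elements of it.

For Lemma 5.2 we must handle every parameter. If the distribution is spread over many elements of both $U$ and $W$, then the randomness of these sets gives it variance in every direction. The two upper layers take care of the other cases.

- If one value of $u$ has noticeable mass, then moving ones from $y$ to $u$ must gain little weight. We show that adding a one to $y$ then multiplies the weight by at least about $ne^{-R}/\ell_1$. Hence $S_1$ has enough mass. This factor of nearly $n$ per level is the source of the gap between $c-1$ and $c$.
- If $u$ is spread out but one value of $w$ has noticeable mass, the same argument gains only a constant per level. Passing to $S_2$ gains a further factor $1/\beta_1$ by releasing the constraint on $u$, which pays for all $K$ levels.

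In either case, enough mass lies on points at which every single flip is feasible. Appendix C contains the full proofs.

## Conclusion and Future Work

At width $c\log n$ with $c>1$, short feasible flips characterize the learnable truncation sets. At every logarithmic width, they achieve the best worst-case sample complexity available with subexponentially many queries, to the precision shown in the table.

Three questions remain. (i) Our lower bound uses random sets behind an oracle. Does the same exponent hold, under a complexity assumption, when $S$ is given by a small circuit? (ii) Can the factor $\log^2n$ between the two exponents for $c<1$ be removed? (iii) Is there a similar threshold for the interaction parameters of a truncated Ising model?

## References

- [AASV21] Y. Alimohammadi, N. Anari, K. Shiragur and T.-D. Vuong. Fractionally log-concave and sector-stable polynomials: counting planar matchings and more. STOC 2021.
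- [Bac10] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.
- [BGS14] G. Bresler, D. Gamarnik and D. Shah. Hardness of parameter estimation in graphical models. NeurIPS 2014.
- [CG18] C. Ceylan and M. U. Gutmann. Conditional noise-contrastive estimation of unnormalised models. ICML 2018.
- [CP26] R. Chauhan and I. Panageas. Efficient learning of truncated Boolean product distributions: influence to the rescue. arXiv:2607.22889, 2026.
- [DGTZ18] C. Daskalakis, T. Gouleakis, C. Tzamos and M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. FOCS 2018.
- [DKPZ24] I. Diakonikolas, D. M. Kane, T. Pittas and N. Zarifis. Statistical query lower bounds for learning truncated Gaussians. COLT 2024.
- [FKT22] D. Fotakis, A. Kalavasis and C. Tzamos. Efficient parameter estimation of truncated Boolean product distributions. *Algorithmica*, 2022.
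- [KHR23] F. Koehler, A. Heckett and A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. ICLR 2023.
- [KKT25] K. Karatapanis, V. Kontonis and C. Tzamos. Oracle efficient truncated statistics. ICLR 2025.
- [Mur71] S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.
- [PRS+23] C. Pabbaraju, D. Rohatgi, A. Sevekari, H. Lee, A. Moitra and A. Risteski. Provable benefits of score matching. NeurIPS 2023.
- [Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

## Appendix A: Omitted Proofs of Section 2

We first give one estimate that covers both maximum likelihood and the flip estimator.

**Lemma A.1.** *Let $\psi$ be a random smooth convex function on $\mathbb R^n$ such that*

1. *$\mathbb E\nabla\psi(z)=0$ and $\mathbb E[\nabla\psi(z)\nabla\psi(z)^\top]=\mathbb E\nabla^2\psi(z)=:H\succeq\theta I$, with $\theta>0$;*
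2. *$\nabla^2\psi(z)\preceq nI$;*
3. *$\nabla^2\psi(z+\Delta)\succeq e^{-1}\nabla^2\psi(z)$ whenever $\|\Delta\|_1\le1$.*

*Let $\epsilon\in(0,1)$, and let $\mathcal L$ be the average of $N\ge Cn^2/(\theta\epsilon^2)$ independent copies of $\psi$. With probability at least $3/4$, every $\zeta$ with $\mathcal L(\zeta)\le\mathcal L(z)+1/N$ satisfies $\|\zeta-z\|_2\le\epsilon$.*

*Proof.* We use the matrix Chernoff bound [Tro12]: the average of $N$ i.i.d. positive semidefinite $n\times n$ matrices with mean $I$ and norm at most $L$ dominates $I/2$, except with probability $ne^{-N/(8L)}$. Apply it to $H^{-1/2}\nabla^2\psi(z)H^{-1/2}$ with $L=n/\theta$. This gives $\nabla^2\mathcal L(z)\succeq H/2$ with probability at least $7/8$. By Markov's inequality, $\|H^{-1/2}\nabla\mathcal L(z)\|_2^2\le8n/N$ with probability at least $7/8$.

Assume both events. Let $\|\Delta\|_2=\epsilon/\sqrt n$, so that $\|\Delta\|_1\le1$, and put $r=\|H^{1/2}\Delta\|_2\ge\epsilon\sqrt{\theta/n}$. Taylor's theorem gives

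$$\mathcal L(z+\Delta)-\mathcal L(z)\ge\frac{r^2}{4e}-r\sqrt{\frac{8n}N}\ge\frac{r^2}{20}>\frac1N.$$

By convexity, the difference also exceeds $1/N$ outside this sphere. ∎

*Proof of Proposition 2.2.* Write $\lambda=\lambda(S,R)$. For the upper bound, apply Lemma A.1 to the negative log-likelihood of one sample. Its Hessian at $\zeta$ is $\Sigma_\zeta\preceq nI$, and the third condition is (1).

For the lower bound, fix $z$ in the interior of the box and a unit vector $v$. As $\epsilon\to0$, the KL divergence between the distributions with parameters $z\pm2\epsilon v$ is $(8v^\top\Sigma_zv+o(1))\epsilon^2$. A successful estimator distinguishes them with advantage $1/2$. By Pinsker's inequality, the divergence over all samples is then at least $1/2$. Hence $M(S,R)\ge1/(16v^\top\Sigma_zv)$, and continuity extends this to the boundary of the box.

For the last claim, let $z,v$ attain $\lambda$. Move each coordinate of $z$ by at most $1/n$ to obtain $z'$ with $\|z'\|_\infty\le R-1/n$, and take $\epsilon=1/(2n)$. The segment joining $z'\pm2\epsilon v$ lies in the box and within $\ell_1$ distance $2$ of $z$. By (1), the variance in direction $v$ along it is at most $e^2\lambda$. The same testing argument shows that $1/(16e^2\lambda\epsilon^2)$ samples are needed. Thus $1/\lambda\le\mathrm{poly}(n)$, and the upper bound applies. ∎

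## Appendix B: Omitted Proofs of Section 4

### B.1 Proof of Theorem 4.1

Let $\psi(\zeta)=\mathbf 1\{\tilde x\in S\}\log(1+e^{\langle\zeta,\tilde x-x\rangle})$. The probability of proposing $x'$ from $x$ is

$$(1+1/n)^{-n}\,n^{-d(x,x')}\ge e^{-1}n^{-d(x,x')},$$

and it is symmetric in $x$ and $x'$. Condition on the unordered pair of sample and proposal being $\{a,a'\}\subseteq S$ with $a\ne a'$. Then the sample is $a$ with probability $\sigma(\langle z,a-a'\rangle)$, so $\psi$ is the conditional negative log-likelihood. On all other outcomes $\psi$ is constant in $\zeta$. This gives the identities in the first condition of Lemma A.1.

The Hessian is

$$\nabla^2\psi(\zeta)=\mathbf 1\{\tilde x\in S\}\,\sigma'(\langle\zeta,\tilde x-x\rangle)\,(\tilde x-x)(\tilde x-x)^\top.$$

The other two conditions follow from $\sigma'\le1$ and $|(\log\sigma')'|\le1$. Since $\sigma'(t)\ge e^{-|t|}/4$ and $|\langle z,x'-x\rangle|\le R\,d(x,x')$,

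$$H\succeq\frac1{4e}\,\mathbb E_x\,G_x(R+\log n)\succeq\frac I{4eB}.$$

Lemma A.1 now gives the sample bound.

We verify the three values of $B$ pointwise in $x$. The first is Theorem 3.1 applied at width $R+\log n$. For the second, keep only the terms of length at most $k_*$. Each loses a factor of at most $n^{k_*}$ when $R$ is replaced by $R+\log n$.

For the third, write $R=c\log n$ with $c>1$. Fix a unit vector $v$ and put $g(t)=v^\top G_x(t)v$. Then

$$g(\log n)\le\sum_{d\ge1}d\binom nd n^{-d}\le e.$$

Since $R=\frac1c\log n+\frac{c-1}c(R+\log n)$, Hölder's inequality gives

$$\frac1{16M}\le g(R)\le g(\log n)^{1/c}\,g(R+\log n)^{(c-1)/c}\le e\cdot g(R+\log n)^{(c-1)/c}.$$

As $16e<44$, we conclude that $g(R+\log n)\ge(44M)^{-c/(c-1)}$. ∎

### B.2 Proofs of the Corollaries

*Proof of Corollary 4.2.* The first condition implies the second by Proposition 2.2 and Theorem 3.1, since $k_*=O(1)$. The second gives (3) with $B=(ne^R)^k/\gamma^2$, so it implies the third by Theorem 4.1. The third implies the first. ∎

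*Proof of Corollary 4.3.* There is $a_S>0$ such that $G_x(t)\succeq a_Se^{-k(S)t}I$ for all $x\in S$ and $t\ge0$. Theorem 4.1 gives the upper bound.

By minimality of $k(S)$, there are $x\in S$ and a unit vector $v$ orthogonal to every feasible flip at $x$ of length less than $k(S)$. Then $v^\top G_x(R)v\le n2^ne^{-k(S)R}$, and Theorem 3.1 gives the lower bound. ∎

## Appendix C: Omitted Proofs of Section 5

Given $z$, write $\omega(x)=e^{\langle z,x\rangle}$ and $\omega(A)=\sum_{x\in A}\omega(x)$. We use the same symbol on each block, so that $\omega(x)=\omega(u)\omega(w)\omega(y)$. We call $\omega$ the *weight* and $|x|$ the *level*.

### C.1 Weights of Consecutive Slices

Let $Y_j=\omega(\{y\in\{0,1\}^m:|y|=j\})$. The next lemma says that either removing ones from $y$ gains a great deal of weight, or adding ones loses little.

**Lemma C.1.** *Let $\|z\|_\infty\le R$. Then $Y_j\le2e^RY_{j+1}$ for $0\le j\le m/2$. Moreover, for integers $j\ge0$ and $\ell\ge1$ with $j+\ell\le2m/3$, at least one of the following holds:*

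- *(down) $j\ge\ell$ and $Y_{j-\ell}\ge(25\ell e^R/m)^\ell\,Y_j$;*
- *(up) $Y_{j+r}\ge\big(me^{-R}/(81\ell)\big)^r\,Y_j$ for all $0\le r\le\ell$.*

*Proof.* Index the coordinates of the $y$-block by $i\in[m]$, and let $a_i=e^{z_i}\ge e^{-R}$. Let $\rho_i(j)$ be the probability that $y_i=1$ when $y$ is drawn from the slice $|y|=j$ in proportion to $\omega$.

For $0<j<m$, the odds of this event are $a_iY'_{j-1}/Y'_j$, where $Y'_j$ is the $j$-th elementary symmetric polynomial in the other $m-1$ variables. By Newton's inequalities, $(Y'_j)^2\ge Y'_{j-1}Y'_{j+1}$. Hence $\rho_i(j)$ is nondecreasing in $j$. Also $\sum_i\rho_i(j)=j$. It follows that

$$\phi_j:=\sum_i\frac{e^{-R}}{a_i}\rho_i(j)\qquad\text{satisfies}\qquad\phi_0=0,\quad0\le\phi_{j+1}-\phi_j\le1.$$

Counting each point of slice $j-1$ once for each of its upper neighbors gives $(m-j+1)Y_{j-1}=Y_j\sum_i\rho_i(j)/a_i$. That is,

$$\frac{Y_j}{Y_{j-1}}=\frac{(m-j+1)\,e^{-R}}{\phi_j}.\tag{6}$$

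The first claim follows from (6) and $\phi_{j+1}\le j+1$.

If $\phi_j\ge26\ell$, then $j\ge\ell$ and $\phi_t\ge25\ell$ for $j-\ell<t\le j$, so (6) gives (down). Otherwise $\phi_t<27\ell$ and $m-t+1\ge m/3$ for $j<t\le j+\ell$, so (6) gives (up). ∎

### C.2 Regularity of the Random Sets

For $f:\{0,1\}^m\to[0,1]$, write $f(A)=\sum_{u\in A}f(u)$ and $\|f\|_1=f(\{0,1\}^m)$.

**Lemma C.2.** *Let $A$ contain each point of $\{0,1\}^m$ independently, with probabilities in $[\beta/e,\beta]$. For each fixed $f$, with probability at least $1-2e^{-n^3}$,*

$$\frac\beta6\|f\|_1-n^3\le f(A)\le2\beta\|f\|_1+n^3.\tag{7}$$

*Proof.* Let $X=f(A)$. Independence gives $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Apply Markov's inequality to both, and use $\beta\|f\|_1/e\le\mathbb EX\le\beta\|f\|_1$. ∎

The upper bound in (7) will be used in the form

$$f(A)\ge2n^3\quad\Longrightarrow\quad\|f\|_1\ge\frac{f(A)}{4\beta}.\tag{8}$$

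Let $\mathcal Z\subseteq[-R,R]^n$ be a $(1/n)$-net in $\ell_\infty$ of size at most $(2Rn+1)^n$. Let $\mathcal E$ range over the unions of two halfspaces of $\{0,1\}^n$, including the whole cube. There are at most $2^{2n^2}$ such sets, since there are at most $2^{n^2}$ threshold functions [Mur71]. Define

$$F_{\mathcal E}(u)=\sum_{w\in W}\sum_y\omega(u,w,y)\,\mathbf 1\{(u,w,y)\in\mathcal E,\ |(u,w,y)|\ge h\},\qquad F=F_{\{0,1\}^n}.$$

With probability $1-o(1)$ both $U$ and $W$ are nonempty, and then $F>0$.

Condition on $W$ and apply Lemma C.2 with $(A,\beta)=(U,\beta_1)$ to the following functions, for all $z\in\mathcal Z$, $u_0\in\{0,1\}^m$, $a\in\{0,\dots,m\}$ and $\mathcal E$:

- **(F1)** the indicator of the points obtained from $u_0$ by turning $\ell_1$ zeros into ones;
- **(F2)** $\mathbf 1\{|u|=a\}\min\{1,\omega(u)/\omega(u_0)\}$;
- **(F3)** $\min\{1,F_{\mathcal E}(u)/F(u_0)\}$.

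Do the same with the roles of $(u,U,\beta_1,\ell_1)$ and $(w,W,\beta_2,\ell_2)$ exchanged. There are $2^{O(n^2)}$ functions in total, so (7) holds for all of them with probability $1-o(1)$. We call this the *regular event*.

On the regular event, let $(A,\ell)$ be $(U,\ell_1)$ or $(W,\ell_2)$, and take a point of $\{0,1\}^m$ with at least $m/3$ zeros. By (F1), the number of elements of $A$ obtained from it by adding $\ell$ ones is at least

$$\frac{e^{-\ell}}6\left(\frac m{3\ell}\right)^\ell-n^3\ \ge\ \frac1{12}\left(\frac m{3e\ell}\right)^\ell.\tag{9}$$

The last inequality uses $12\log P\le\ell\le m/2000$.

### C.3 Proof of Lemma 5.2

Assume the regular event, and put

$$\kappa=\min\left\{1,\frac{me^{-R}}{81\ell_1}\right\}^{k+1}.$$

We will show that $\lambda(S,R)\ge\kappa P^{-12}$. Proposition 2.2 then gives $M(S,R)\le P^{15}/\kappa$. This implies (4), because $81\ell_1e^R/m\le243kR^2e^R/n\le P$.

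Fix $z\in\mathcal Z$ and a unit vector $v$, and write $\nu=\mu_{z\mid S}$. We refer to $\nu$-probability as *mass*. Choose $i$ with $v_i^2\ge1/n$, and let

$$\mathcal E=\big\{x:\ |\langle v,x\rangle-\mathbb E_\nu\langle v,x\rangle|\ge|v_i|/2\big\}.$$

For every $x$, at least one of $x$ and $x^{\oplus i}$ lies in $\mathcal E$. Moreover $v^\top\Sigma_zv\ge\nu(\mathcal E)/(4n)$. By (1), passing from the net to the whole box loses a factor of at most $e$. It therefore suffices to prove

$$\nu(\mathcal E)\ge\frac{\kappa P^{-10}}{2e^R}.\tag{10}$$

**Step 1: the interior.** Let

$$T=\{x:|x|>h+k,\ u\in U,\ w\in W\}\ \cup\ \{x:|x|>h+K,\ w\in W\}.$$

Every point of $T$ lies in $S$, and so do all its neighbors. Hence $\nu(T)\le(1+e^R)\nu(\mathcal E)$, and (10) holds if $\nu(T)\ge\kappa P^{-10}$. From now on, assume

$$\nu(T)<\kappa P^{-10}.\tag{11}$$

Every point of $S_1\cup S_2$ is within distance $5$ of $T$. Indeed, at most two flips give the required memberships in $U$ and $W$, and adding at most three ones to $y$ then gives the required level. Thus $\nu(S_1\cup S_2)\le P^5\nu(T)$, and so $\nu(S_0)\ge1/2$.

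**Step 2: no value of $u$ is heavy.** A *$u$-cell* is a subset of $S_0$ of the form

$$\{u_0\}\times\{w\in W:|w|=a\}\times\{y:|y|=j\}.$$

We claim that every $u$-cell has mass at most $P^{-10}$. If its level exceeds $h+k$, it lies in $T$ and (11) applies. Otherwise $u_0$ has at least $m/3$ zeros, and Lemma C.1 applies with $\ell=\ell_1$.

In case (down), replace $j$ by $j-\ell$. Replace $u_0$ by all the elements of $U$ obtained from it by adding $\ell$ ones, each of which has weight at least $e^{-R\ell}\omega(u_0)$. The level is unchanged, so the new set lies in $S_0$. By (9), the ratio of its mass to that of the cell is at least

$$\frac1{12}\left(\frac m{3e\ell}\right)^\ell e^{-R\ell}\left(\frac{25\ell e^R}m\right)^\ell\ge\frac{3^\ell}{12}.$$

Hence the cell has mass at most $12\cdot3^{-\ell}\le P^{-10}$.

In case (up), replace $j$ by $j+k+1$. The new set lies in $T$ and has at least $\kappa$ times the mass of the cell. The claim follows from (11).

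**Step 3: no value of $w$ is heavy.** A *$w$-cell* is a subset of $S_0$ of the form

$$U_a\times\{w_0\}\times\{y:|y|=j\},\qquad U_a=\{u\in U:|u|=a\}.$$

Suppose that a $w$-cell has mass greater than $2n^3P^{-10}$. By (11), its level is at most $h+k$. Apply Lemma C.1 with $\ell=\ell_2$. Case (down) is excluded exactly as in Step 2, now by adding ones to $w_0$. So (up) holds. Since $m/(81\ell_2)\ge e^3$,

$$Y_{j+K+1}\ge e^{(3-R)(K+1)}Y_j\ge\beta_1Y_j.\tag{12}$$

Let $u_0$ be an element of $U_a$ of largest weight, and let $f$ be the corresponding function (F2). The part of the cell with $u=u_0$ lies in a $u$-cell, so it has mass at most $P^{-10}$. Therefore $f(U)=\omega(U_a)/\omega(u_0)\ge2n^3$. By (8),

$$\omega(\{u:|u|=a\})\ge\omega(u_0)\|f\|_1\ge\frac{\omega(U_a)}{4\beta_1}.$$

Together with (12), this shows that

$$\{u:|u|=a\}\times\{w_0\}\times\{y:|y|=j+K+1\}$$

has at least a quarter of the mass of the cell. This set lies in $T$, contradicting (11).

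Each value of $u$ or $w$ indexes at most $(m+1)^2\le n^2/2$ cells. We conclude that, for all $u_0$ and $w_0$,

$$\nu(S_0\cap\{u=u_0\})\le n^5P^{-10},\qquad\nu(S_0\cap\{w=w_0\})\le n^5P^{-10}.\tag{13}$$

**Step 4: variance in every direction.** Fix $(u,w)$. By the first claim of Lemma C.1, the completions $y$ with level greater than $h$ carry at least a fraction $1/(3e^R)$ of the weight of those with level at least $h$. Flipping coordinate $i$ of such a point keeps its level at least $h$.

If $i$ belongs to the $y$-block, this gives $\nu(S_0)\le3e^R(1+e^R)\nu(\mathcal E)$, which implies (10).

If $i$ belongs to the $u$-block, it gives

$$F(u)\le3e^{2R}\big(F_{\mathcal E}(u)+F_{\mathcal E}(u^{\oplus i})\big)\qquad\text{for every }u\in\{0,1\}^m.$$

Let $\tau=\max_{u\in U}F(u)$, and set $f=\min\{1,F/\tau\}$ and $f_{\mathcal E}=\min\{1,F_{\mathcal E}/\tau\}$. Both functions are of type (F3). The displayed inequality remains true for the capped functions, so $\|f\|_1\le6e^{2R}\|f_{\mathcal E}\|_1$.

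By (13), $f(U)=\omega(S_0)/\tau\ge P^{10}/(2n^5)$. Using (7) and then (8),

$$f_{\mathcal E}(U)\ge\frac{\beta_1\|f\|_1}{36e^{2R}}-n^3\ge\frac{f(U)}{144e^{2R}}-n^3\ge\frac{f(U)}{150e^{2R}}.$$

The cap is inactive on $U$, so $f_{\mathcal E}(U)/f(U)=\nu(\mathcal E\mid S_0)$. Hence $\nu(\mathcal E)\ge1/(300e^{2R})$, which implies (10).

If $i$ belongs to the $w$-block, the same argument applies with $U$ and $W$ exchanged. ∎

### C.4 Proof of Lemma 5.3

In this proof let $\omega(x)=e^{-R|x|}$, so that the weight under $z^{(b)}$ is $\omega_b(x)=e^{bw_1}\omega(x)$. Put $\Omega=\omega(\{x:|x|\ge h\})$. By (5), the number of samples satisfies $N\le e^{kR}\le e^{m/2000}$, and $\beta_1\ge\beta_2\ge e^{-m/2000}$.

Since $\binom n{t+1}\le5\binom nt$ for $t\ge h=n/6$,

$$\omega(\{x:|x|\ge h+r\})\le(5e^{-R})^r\,\Omega.\tag{14}$$

Similarly, $\binom{2m}t\le3^r\binom{2m}h$ for $t\le h+r$. Hence the points of level at least $h$ with a prescribed value of $u$, or of $w$, have total weight at most

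$$2\binom{2m}he^{-Rh}\le2\,(2/3)^h\,\Omega\le e^{-m/6}\,\Omega.\tag{15}$$

**Step 1: the weight of $S_0$.** Let $\Omega_U=\omega(\{x:|x|\ge h,\ u\in U\})$. Its mean is $\beta_1\Omega$, and by (15) its variance is at most $\beta_1e^{-m/6}\Omega^2$. So $\Omega_U\ge\beta_1\Omega/2$ with probability $1-o(1)$.

Fix such a $U$. Let $q$ be the law of $w$ when $x$ is drawn from $\{x:|x|\ge h,\ u\in U\}$ in proportion to $\omega$. It depends on neither $b$ nor $W$, and (15) gives $\max_wq(w)\le e^{-m/7}$. Define

$$Z=\frac1{\beta_2}\sum_{w\in W}q(w)e^{bw_1}.$$

Then $\mathbb EZ=1$ and $\operatorname{Var}Z\le e^{1-m/7}/\beta_2\le e^{-m/8}$. With probability $1-o(1)$ we therefore have $|Z-1|\le e^{-m/20}$. On this event,

$$Z^N=1+o(1),\qquad\omega_b(S_0)=\beta_2\Omega_UZ\ge\beta_1\beta_2\Omega/3.\tag{16}$$

**Step 2: all samples lie in $S_0$.** Taking expectations over $U$ and $W$ and using (14),

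$$\mathbb E\,\omega_b(S_1)\le e(m+1)^2\beta_1\beta_2(5e^{-R})^k\Omega,\qquad\mathbb E\,\omega_b(S_2)\le e(m+1)\beta_2(5e^{-R})^K\Omega.$$

The choices of $\ell_1$ and $K$ give

$$\frac{(5e^{-R})^K}{\beta_1}\le e^R(5e^{-3})^K\le e^Re^{-kR}.$$

By Markov's inequality and (16), with probability $1-o(1)$,

$$\mu_{z^{(b)}\mid S}(S\setminus S_0)\le P^3(5e^{-R})^k.$$

The right side times $N$ is at most $1/P$. At a cost of $o(1)$ in total variation, we may thus draw all samples from $\mu_{z^{(b)}\mid S_0}$.

**Step 3: planting the samples.** The $w$-block of such a sample has law

$$\frac{q(w)\,e^{bw_1}\,\mathbf 1\{w\in W\}}{\beta_2Z}.$$

Given $w$, the law of $(u,y)$ depends only on $U$ and $w$. On the event of Step 1, each atom of the displayed law is at most $e^{-m/8}$. So the $N$ sampled values of $w$ are distinct with probability $1-o(1)$.

Compare this with the following *planted experiment*. Draw $w^{(1)},\dots,w^{(N)}$ independently from $q$, and complete them with the same conditional law of $(u,y)$. Draw an independent set $W'$ with the original law of $W$, and put $W=W'\cup\{w^{(1)},\dots,w^{(N)}\}$.

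Forcing a point $w$ into the random set multiplies the probability of each set containing it by $e^{bw_1}/\beta_2$. Consequently, on outcomes with distinct sampled values, the planted probability is exactly $Z^N$ times the original probability. By (16), the two joint laws of the set and the samples are at total variation distance $o(1)$.

**Step 4: queries find nothing new.** In the planted experiment, $U$ and the samples are independent of $W'$, and their joint law does not depend on $b$. Run the algorithm with its queries answered as though $W'$ were empty. This run is also independent of $W'$, and its law does not depend on $b$.

The answer to a query $(u,w,y)$ depends on $W$ only through $w$ and its $m$ neighbors. So this run agrees with the planted run unless one of at most $(m+1)e^{n/10^4}$ examined points lies in $W'$. That event has probability at most

$$(m+1)\,e^{3m/10^4}\,\beta_2=o(1).$$

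For both values of $b$, the output is therefore within total variation distance $o(1)$ of the same distribution. ∎
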